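# The Price of Uncoordinated Transmission in Asynchronous Unsourced Multiple Access With and Without a Decoding Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous unsourced multiple access channel (AUMAC), users share one codebook and start at different times. We compare its energy requirement with that of transmitters that know all delays and schedule themselves. All results concern the Gaussian channel with a fixed number of users, growing blocklength and vanishing per-user error. Wrap-decoding can lose an unbounded factor in this comparison. Without wrapping and without a deadline, Gaussian codebooks with a one-symbol marker lose at most a factor $c^*\approx1.784$ (under 2.52 dB), for every rate and delay vector. The receiver needs no delay information. The constant is sharp for these codebooks, and no common codebook can lower the guarantee below 1.43 dB. If each message is instead due when its packet ends, and delays may span two blocklengths, we find the worst-case price exactly, over all codes. Traffic that a scheduler serves with the power of $K$ synchronous users then requires the power of $2K-1$.

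## I. Introduction

Massive access systems serve many devices that cannot afford to negotiate their transmissions. The unsourced multiple access channel [1] models this by giving all users the same codebook and measuring the per-user probability of error (PUPE). Such devices are also hard to synchronize, which leads to the AUMAC.

Wu, Lin, Mross and Jorswieck bound the PUPE of Gaussian codebooks of length $n$ under delays of at most $\alpha n$, where $\alpha<1$. In [2] the receiver stops after $n$ symbols. In [3] it waits for all codewords and, following [4], adds the last $\alpha n$ samples to the first $\alpha n$. This wrap-decoding removes the dependence of the analysis on the delays. In their numerical results, delay information barely helps and a larger $\alpha$ costs more energy. Both papers give achievability bounds only.

Removing the dependence on the delays also discards a benefit: users that are spread in time occupy more channel uses. Benefits of asynchrony have been shown for the binary adder channel [5] and for practical iterative receivers [6]. We ask how much energy any code can save at a given delay vector, and how much of that saving is available without knowing the delays. The benchmark is a scheduler that knows every delay. For a fixed number of users, $n\to\infty$ and vanishing PUPE, we prove the following.

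1. Without a deadline, unwrapped Gaussian codebooks are within a factor $c(\alpha)\le c^*\approx1.784$ of the scheduler. We determine $c(\alpha)$ exactly for every $\alpha>0$, together with the worst delay pattern. Hence no code can improve on this simple modification of [3] by more than 2.52 dB, whereas wrapping can lose arbitrarily many dB.
2. Part of this gap is unavoidable for every common codebook, even one designed for the actual delay vector.
3. With a deadline for each packet, the unavoidable gap is unbounded. We find the worst-case power exactly when the deadline is the end of the packet. For longer deadlines we find its growth rate in the payload.

Several ingredients are classical. The benchmark is the densest-interval rule of energy-efficient scheduling [7], and the rate constraints of Gaussian codebooks form a polymatroid [8]. Kapoor, Sreekumar and Pillai [9] optimize distributed scheduling under deadlines, but for slot-synchronous users, random arrivals and average power. Our worst delay pattern is the "inverted T" from the study of leaky-bucket traffic [10]. Walsh [11] proves an extremal result for such traffic when the observation window is shorter than the times needed to fill and to empty the bucket. Here the bucket fills instantly and the objective differs, so we give a separate proof. We know of no earlier version of the three results above.

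*Notation:* Logarithms are natural, $C(x)=\frac12\log(1+x)$ and $[k]=\{1,\dots,k\}$. We write $|\cdot|$ for cardinality or length, and $\mathsf h(\cdot)$ for differential entropy.

## II. System Model and Preliminaries

There are $K_a$ users with integer delays $d_i\ge0$. The receiver observes
$$Y_t=\sum_{i=1}^{K_a}X_{i,t-d_i}+Z_t,$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$ and $X_{i,\tau}=0$ for $\tau\notin[n]$. The messages $M_i$ are independent and uniform on $[M]$, with $\log M\ge nR$ for a fixed $R>0$. Every codeword has energy at most $nP$. Since $E_b/N_0=P\log2/(2R)$, ratios of powers are ratios of energies per bit.

**Definition 1.** Let $\delta=(d_i/n)_i$ be the normalized delay vector, always taken to be rational. For $A\subseteq[K_a]$, let $N_A(t)$ be the number of windows $(\delta_i,\delta_i+1]$, $i\in A$, that contain $t$. Let $W_A$ be the union of these windows. The *load* of $\delta$ is
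$$\lambda(\delta)=\max_{A\neq\emptyset}\frac{|A|}{|W_A|}.$$

**Definition 2.** A code with *latency* $L\in[1,\infty)$ has one encoder, common to all users. At each time $t$, its decoder forms a list of at most $K_a$ messages from $Y_1,\dots,Y_t$. User $i$ is in error if another user has the same message, or if $M_i$ is not on the list at time $d_i+\lceil Ln\rceil$. For $L=\infty$, one list is formed from the whole output. The PUPE is the average error probability of the users.

For a bounded set $\mathcal D$ of delay vectors, $P_L^*(\mathcal D)$ is the infimum of the powers $P$ at which some sequence of codes has vanishing PUPE, uniformly over all integer vectors $d$ with $d/n\in\mathcal D$. The decoder is not told $d$.

For $L=\infty$, the choice $\mathcal D=[0,\alpha]^{K_a}$ is the model of [3] without delay information. The choice $\mathcal D=\{\delta\}$ is its model with delay information, in which the code may depend on $\delta$.

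**Definition 3.** The *inverted T* $\delta^{K,m}$ has $K$ users at delay $m/K$ and one user at each delay $j/K$, for $j\in\{0,\dots,2m\}\setminus\{m\}$.

The inverted T has $K+2m$ users. Any of its users whose delays span a length $s$ number at most $K(1+s)$, so its load is $K$.

The power needed by $\lambda$ synchronous users is the increasing function
$$\Pi(\lambda)=\frac{e^{2\lambda R}-1}{\lambda}.$$

**Proposition 1.** *Suppose the users have separate encoders and all terminals know $\delta$. For every $L$, the least power is then $\Pi(\lambda(\delta))$. In particular, $P_L^*(\{\delta\})\ge\Pi(\lambda(\delta))$. If $\delta\in[0,\alpha]^{K_a}$ with $\alpha<1$, a decoder that sees only the $n$ wrapped samples needs power at least $\Pi(K_a)$, whatever the code.*

This standard benchmark is derived in Appendix A. Unless all delays are equal, $\lambda(\delta)<K_a$. The loss of wrap-decoding then grows exponentially in $R$.

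## III. Main Results

Subsection III-A treats decoding without a deadline, as in [3]. Subsection III-B treats finite latency.

### A. Decoding Without a Deadline

Let $P^G(\delta)$ be the least $P$ such that
$$|A|R\le\int C\big(PN_A(t)\big)\,dt\qquad\text{for all }A\subseteq[K_a].\tag{1}$$
Define
$$\Lambda(h)=2h\log h-4h+(3+2h)\log(1+2h)-2(1+h)\log(1+h),$$
$$c(\alpha)=\max_{0\le h\le\min\{\alpha,1\}/2}\exp\left(-\frac{\Lambda(h)}{1+2h}\right),\qquad c^*=c(1).$$

**Theorem 1.** *Let $\alpha>0$.*

*(a) For every $\mathcal D\subseteq[0,\alpha]^{K_a}$, we have $P_\infty^*(\mathcal D)\le\sup_{\delta\in\mathcal D}P^G(\delta)$. This is achieved by i.i.d. Gaussian codewords preceded by one marker symbol. Conversely, the average PUPE of the i.i.d. Gaussian ensemble with variance below $P^G(\delta)$ does not vanish at $\delta$, for any decoder.*

*(b) With the supremum taken over all $K_a$, $R$ and $\delta\in[0,\alpha]^{K_a}$,*
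$$\sup\frac{P^G(\delta)}{\Pi(\lambda(\delta))}=c(\alpha)\le c^*,\qquad0.5788<\log c^*<0.5793.$$
*The supremum is approached by inverted T patterns.*

Appendix A contains the proof. Thus one codebook of power just above $c(\alpha)\Pi(\lambda)$ serves all delay vectors in $[0,\alpha]^{K_a}$ of load at most $\lambda$. Its design uses only $K_a$, the delay range and the bound on the load.

Other codebooks can do better for particular delays. For example, let $\theta=1/(jK_a+1)$ for an integer $j\ge1$, and let $\delta_i=(i-1)\theta$. Let each codeword consist of $j+1$ bursts of length $\theta$, starting at multiples of $K_a\theta$. The users then occupy disjoint, equal parts of $W_{[K_a]}$, so this common codebook attains $\Pi(\lambda(\delta))$. The next theorem shows that this is not always possible.

**Theorem 2.** *Let $0<\alpha\le1$. With the same supremum as in Theorem 1,*
$$\sup\frac{P^*_\infty(\{\delta\})}{\Pi(\lambda(\delta))}\ge\left(\frac1\alpha+\frac23\right)^{\alpha/(1+\alpha)}.$$

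Appendix B contains the proof. For $\alpha=0.4$, and hence for all larger delay ranges, the supremum exceeds 1.43 dB. As $\alpha\to0$, the logarithms of the bounds in Theorems 1 and 2 are both asymptotic to $\alpha\log(1/\alpha)$.

### B. Decoding With a Deadline

For an integer $K\ge1$, let $P_L(K)$ be the supremum of $P_L^*(\mathcal D)$ over all $K_a$ and all bounded sets $\mathcal D$ of delay vectors with load at most $K$. A scheduler serves all such traffic with power $\Pi(K)$ and latency 1. Theorem 1 gives $P_\infty(K)\le c^*\Pi(K)$.

**Theorem 3.** *Let $K\ge1$ be an integer.*

*(a) For every $R$, we have $P_1(K)=\Pi(2K-1)$.*

*(b) Let $1\le L<\infty$ with $KL$ an integer, and put $\lambda_L=K+(K-1)/L$. Then*
$$\Pi(\lambda_L)\le P_L(K)\le\lambda_L\,\Pi(\lambda_L).$$
*The lower bounds in (a) and (b) hold for the single vector $\delta^{K,KL-1}$, whose delays span less than $2L$.*

*(c) For $0\le m<K$,*
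$$P_1^*(\{\delta^{K,m}\})\ge\frac{e^{2(K+m)R}-1}{K+2m}.$$

Appendix C contains the proof. By (b), as $R\to\infty$, the required power in dB is asymptotically $1+(K-1)/(KL)$ times that of the scheduler. Part (c) uses delays in $[0,2m/K]$. So at latency 1 the loss is unbounded for every $\alpha>0$, including the range of [3].

The converse uses a form of wrapping. During the central burst of the inverted T, the receiver hears the tails of the early packets and the heads of the late ones. Because the codebook is common, each head carries as much entropy as the corresponding early head did before the burst. The early packets therefore count in full against the channel uses available to the burst.

## IV. Numerical Results

The following values are evaluations of the formulas above. They are asymptotic limits and not finite-blocklength bounds. The table gives the worst-case loss against the scheduler when there is no deadline, rounded outward.

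| Delay range $\alpha$ | 0.1 | 0.2 | 0.4 | unrestricted |
|---|---|---|---|---|
| Lower bound for every common codebook (dB) | 0.93 | 1.25 | 1.43 | 1.43 |
| Loss of unwrapped Gaussian codebooks (dB) | 1.22 | 1.77 | 2.29 | 2.52 |

Take the rate $R=100/4000$ of [3] and $K_a=160$, with delays evenly spaced over $[0,\alpha]$. Then $\lambda=K_a/(1+\alpha)$. Any wrap-decoder needs $E_b/N_0\ge24.1$ dB. The optimum lies between 19.1 and 20.9 dB for $\alpha=0.2$, and between 15.6 and 18.0 dB for $\alpha=0.4$.

At the same rate, a scheduler serves all traffic of load 80 with 9.7 dB. A common codebook needs at most 12.2 dB without a deadline. It needs 23.9 dB if each message is due when its packet ends.

## V. Conclusions

For a fixed number of users and long blocks, unwrapped Gaussian codebooks come within 2.52 dB of perfect coordination at every delay vector, provided the receiver may wait. With a deadline at the end of each packet and unrestricted delays, the lack of coordination raises the worst-case effective load from $K$ to exactly $2K-1$.

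We have not determined the best constant over all common codebooks without a deadline. It lies between 1.43 and 2.52 dB. For $1<L<\infty$, our bounds differ by the factor $\lambda_L$.

## Appendix A: Proofs of Proposition 1 and Theorem 1

In all converses, $n$ runs through values for which $n\delta$ is an integer vector. Let $\epsilon_i$ be the error probability of user $i$. Fano's inequality for lists gives
$$I(M_i;Y)\ge(1-\epsilon_i)nR-\log(2K_a),$$
where $Y$ may be truncated at the deadline of user $i$. The messages are independent. Hence vanishing PUPE implies, for every $A$,
$$|A|nR-o(n)\le I(M_A;Y)\le I(M_A;Y\mid M_{A^c})\le\sum_tC\Big(\sum_{i\in A}v_{i,t-d_i}\Big).\tag{2}$$
Here $v_{i,\tau}$ is the variance of $X_{i,\tau}$, so $\sum_\tau v_{i,\tau}\le nP$.

**Proof of Proposition 1.** Apply Jensen's inequality to (2) over the $n|W_A|$ occupied samples. This gives $P\ge\Pi(|A|/|W_A|)$.

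For achievability, sort the delays and serve the users in order, each in a private slot of length $1/\lambda$. User $j$ finishes at time
$$\max_{i\le j}\big(\delta_i+(j-i+1)/\lambda\big).$$
This is at most $\delta_j+1$, because $j-i+1\le\lambda(1+\delta_j-\delta_i)$. A single-user code in the slot works whenever $C(\lambda P)/\lambda>R$.

Finally, wrapping preserves the energy of each codeword. It leaves $n$ samples with independent noise of variance at least 1. Hence $K_aR\le C(K_aP)$. ∎

**The code.** One construction serves all our achievability proofs. Fix $P'<P$, $\gamma\in[0,1)$ and positive integers $B$ and $Q$. A message consists of a label $j\in[Q]$ and $B$ parts, each taking $\lceil e^{nR/B}\rceil$ values. Its codeword consists of:

- the marker symbol $2^jn^{1/4}$;
- $B$ consecutive *pieces* of length $\lfloor(1-\gamma)(n-1)/B\rfloor$, one for each part;
- zeros in the remaining positions.

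Each pair of a label and a piece position has its own independent codebook with i.i.d. $\mathcal N(0,P')$ entries. The markers play the role of the preamble pool in [6].

The receiver rounds $Y_t/n^{1/4}$ to the nearest integer and reads the labels starting at time $t$ from the binary expansion. It then subtracts the markers. At a decoding time $T$, it estimates all pieces that have begun, by least squares on the samples up to $T$. Codewords decoded earlier may be subtracted first.

Call a set of pieces *connected* if its overlap graph is connected. Let $k_U(t)$ count the pieces of a set $U$ that cover sample $t$. Define the *surplus*
$$s_T(U)=\frac1n\sum_{t\le T}C\big(P'k_U(t)\big)-\frac{|U|R}{B}.$$

**Lemma 1.** *Let $\mathcal D$ be bounded, and consider a decoding schedule determined causally by the delays. Suppose there is $\eta>0$, independent of $Q$, with the following property for all large $n$ and all $d$ with $d/n\in\mathcal D$. At each decoding time $T$, every connected set containing a piece whose estimate is output at $T$ has surplus at least $\eta$. Then deterministic codes of power $P$ achieve vanishing PUPE under this schedule, uniformly on $\mathcal D$.*

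The second lemma is the main step towards Theorem 1(b).

**Lemma 2.** *Let $S\subset[0,\alpha]$ be finite. Let the weights $x_s\ge0$ satisfy*
$$\sum_{s\in A}x_s\le\Big|\bigcup_{s\in A}(s,s+1]\Big|\qquad\text{for all }A\subseteq S,$$
*and put $N=\sum_sx_s\mathbb 1_{(s,s+1]}$. Then, for every $\sigma>0$,*
$$\int\log\big(1+c(\alpha)\sigma N(t)\big)\,dt\ge\log(1+\sigma)\sum_sx_s.$$

The lemmas are proved in Appendices D and E.

**Proof of Theorem 1(a).** Let $P'>P_0=\sup_{\mathcal D}P^G$. Take $B=1$ and $\gamma=0$, and decode once at the end. The function $C(P'x)-C(P_0x)$ increases in $x$, and $N_A\ge1$ on a set of length at least 1. By (1), every nonempty set therefore has surplus at least $C(P')-C(P_0)-O(1/n)$. Lemma 1 applies.

For the converse, average (2) over the ensemble and apply Jensen's inequality. This gives (1).

**Proof of Theorem 1(b).** Fix $A$ and write $\lambda=\lambda(\delta)$. Put
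$$x_s=\frac{|\{i\in A:\delta_i=s\}|}{\lambda},\qquad\sigma=e^{2\lambda R}-1.$$
These weights satisfy the hypothesis of Lemma 2, and $\sigma N=\Pi(\lambda)N_A$. The lemma gives (1) with $P=c(\alpha)\Pi(\lambda)$.

For sharpness, take $\delta^{K,hK}$ with a rational $h\le\min\{\alpha,1\}/2$ and $hK$ an integer. Let $A$ be the set of all $K(1+2h)$ users, so that $|W_A|=1+2h$. Let $R\to\infty$ in (1), and use $\Pi(K)\le e^{2KR}/K$. This gives
$$\liminf_{R\to\infty}\log\frac{P^G}{\Pi(K)}\ge-\frac1{1+2h}\int_{W_A}\log\frac{N_A}{K}\,dt.$$
Now let $K\to\infty$. The function $N_A/K$ is at most 2 and converges almost everywhere to a profile made of:

- two ramps between $0$ and $h$, each of length $h$;
- two ramps between $1+h$ and $1+2h$, each of length $h$;
- a plateau of height $1+2h$ and length $1-2h$.

The integral of the logarithm of this profile is $\Lambda(h)$. The reverse Fatou lemma and the continuity of $\Lambda$ show that the supremum is at least $c(\alpha)$.

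It remains to bound $c^*$. We have
$$\Lambda'(h)=2\log\frac{h(1+2h)}{1+h}+\frac{2(1-2h)}{1+2h},$$
$$\Lambda''(h)=\frac2{h(1+h)}+\frac4{1+2h}-\frac8{(1+2h)^2}>0.$$
To five decimals, $\Lambda(0.385)=-1.02457$ and $\Lambda'(0.385)=-1.15858$. The value gives $\log c^*>0.5788$. The tangent at this point gives $\Lambda(h)>-0.5793(1+2h)$ on $[0,\frac12]$. ∎

## Appendix B: Proof of Theorem 2

By continuity, we may assume that $h=\alpha/2$ is rational. Use $\delta^{K,hK}$, and shift time so that the central burst has delay 0. The signal then occupies $[-h,1+h]$.

Put $a=1+\frac43h$. Define a function $w$ on $(-h,1+h)$, symmetric about $\frac12$, by
$$w(t)=\begin{cases}\dfrac{a}{2\sqrt{h(h+t)}},&-h<t<0,\\[2mm]\min\{1,\sqrt{t/h}\},&0\le t\le\frac12.\end{cases}$$
Direct integration gives
$$\int\log w=2h\log\frac a{2h}=\alpha\log\Big(\frac1\alpha+\frac23\Big).$$
We claim that
$$w(\tau)+\int_{\tau-h}^{\tau+h}w\le1+2h\qquad(0\le\tau\le1).\tag{3}$$
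By symmetry, assume $\tau\le\frac12$. If $\tau\ge h$, then (3) holds because $w\le1$ on $[0,1]$. If $\tau=hy^2$ with $0\le y\le1$, the left side is at most
$$y+a(1-y)+\tfrac23h+hy^2=1+2h-hy\big(\tfrac43-y\big)\le1+2h.$$

For $0<\eta<1$, let $w_\eta$ be $w$ clipped to $[\eta,1/\eta]$. It satisfies $w_\eta\le w+\eta$ and has total variation $O(1/\eta)$. Comparing a Riemann sum with the integral in (3) gives, uniformly in $\tau\in[0,1]$,
$$\frac1K\sum_iw_\eta(\tau+\delta_i)\le(1+2h)\beta,\qquad\beta=1+\eta+O\Big(\frac1{\eta K}\Big).\tag{4}$$

All users have the same variance profile $v_\tau$, because the encoder is common. Put $u_t=\sum_iv_{t-d_i}$ and $w_t=w_\eta(t/n)$. Let $\langle\cdot\rangle$ denote the average over the $(1+2h)n$ occupied samples. By (4), $\langle w_tu_t\rangle\le KP\beta$. Applying (2) to all $K(1+2h)$ users, and then Jensen's inequality, gives
$$2KR-o(1)\le\langle\log(1+u_t)\rangle\le\log\big(\eta^{-1}+KP\beta\big)-\langle\log w_t\rangle.$$
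Let $n\to\infty$ and then $R\to\infty$. We obtain
$$\liminf_{R\to\infty}\frac{P^*_\infty(\{\delta\})}{\Pi(K)}\ge\frac1\beta\exp\Big(\frac1{1+2h}\int\log w_\eta\Big).$$
Finally let $K\to\infty$ and then $\eta\to0$. ∎

## Appendix C: Proof of Theorem 3

**Lower bounds.** Consider $\delta^{K,m}$ with $m+1\le KL$, and let $n$ be a multiple of $K$. Put $T_0=mn/K$ and $\Delta=(m+1)n/K$. There are $m$ *early* users, $K$ *central* users with delay $T_0$, and $m$ *late* users. The late delays are the early delays increased by $\Delta$.

Let $\mathbf M$ collect the $K+m$ early and central messages. All of them are due by time $T_0+Ln$. Define
$$V_1=(Y_1,\dots,Y_{T_0}),\qquad V_2=(Y_{T_0+1},\dots,Y_{T_0+Ln}).$$
The vector $V_1$ contains only early signals and noise.

Given $\mathbf M$, subtract the early and central signals from the output. Let $V_1'$ be what remains in samples $\Delta+1,\dots,\Delta+T_0$. These samples are observed, since $\Delta\le Ln$. The encoder is common, so $V_1'$ has the same distribution as $V_1$. Each of the other $Ln$ samples contributes at least the entropy of its own noise. Therefore
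$$\mathsf h(V_1,V_2\mid\mathbf M)\ge\mathsf h(V_1)+\frac{Ln}2\log(2\pi e).$$
Together with $\mathsf h(V_1,V_2)\le\mathsf h(V_1)+\mathsf h(V_2)$ and Fano's inequality, this gives
$$(K+m)nR-o(n)\le\mathsf h(V_2)-\frac{Ln}2\log(2\pi e)\le Ln\,C\Big(\frac{\mathcal E}{Ln}\Big),\tag{5}$$
where $\mathcal E$ is the total signal variance in $V_2$.

We always have $\mathcal E\le(K+2m)nP$. With $L=1$, this proves (c).

Now let $m=KL-1$, so that $\Delta=Ln$. An early user with delay $d$ contributes to $V_2$ its symbols of index greater than $T_0-d$. The late user with delay $d+\Delta$ contributes its symbols of index at most $T_0-d$. Their variances sum to at most $nP$, so $\mathcal E\le(K+m)nP$. Since $K+m=L\lambda_L$, inequality (5) gives $\lambda_LR\le C(\lambda_LP)$. This proves the lower bounds in (a) and (b).

**Upper bound in (a).** Put $k=2K-1$. Delays lying in a half-open interval of length 1 number fewer than $2K$. So at most $k$ users are active at any time.

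Let $P'>\Pi(k)$, and choose $\gamma,\xi>0$ with $(1-\gamma)C(kP')/k=R+\xi$. Output the message of user $i$ at time $T=d_i+n$, without subtracting earlier codewords.

By concavity, $C(P'x)\ge xC(kP')/k$ for $0\le x\le k$. Suppose a set $U$ has $f$ pieces that are incompletely received at $T$. Then $f\le k$ and
$$s_T(U)\ge\frac{|U|\xi-f(R+\xi)}B-O(1/n).$$
Let $U$ be connected and contain a piece of user $i$.

- If $f=0$, the surplus is at least $\xi/B-O(1/n)$.
- If $f>0$, then $U$ covers that piece and the whole silent tail of user $i$. Each piece has length at most $n/B$, so $|U|\ge\gamma B$ for large $n$. The surplus is at least $\gamma\xi-k(R+\xi)/B-O(1/n)$, which is positive for a large fixed $B$.

Lemma 1 applies.

**Upper bound in (b).** Take $B=1$, $\gamma=0$ and $P'>e^{2\lambda_LR}-1$. Decode the users in successive groups.

Let $s$ be the smallest normalized delay not yet decoded, and let $F(x)$ count the delays in $[s,s+x)$. The load bound gives $F(L)<K(1+L)$, hence $F(L)\le\lambda_LL$. Let $x^*\le L$ be the smallest $x>0$ with $F(x)\le\lambda_Lx$. Then $F(x)\ge\lambda_Lx$ for $0\le x<x^*$.

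Decode these $F(x^*)$ users at time $T=\lceil n(s+x^*)\rceil$ and subtract their codewords. This meets their deadlines. No later user has begun by then, and the receiver can recognize $T$ from the markers.

Let $U$ be a connected subset of the group, with $W_U=(s+x,s+x']$.

- If $x'\le x^*$, then $|U|\le K(x'-x)\le\lambda_L(x'-x)$.
- Otherwise, $|U|\le F(x^*)-F(x)\le\lambda_L(x^*-x)$.

In both cases, the observed part of $W_U$ has length at least $|U|/\lambda_L$. So the surplus is at least $C(P')/\lambda_L-R-O(1/n)>0$, and Lemma 1 applies. ∎

## Appendix D: Proof of Lemma 1

Fix $Q$, condition on the labels being distinct, and average over the codebooks. All bounds below are uniform in $d$.

Apart from the markers, each sample is Gaussian with bounded variance. So all markers are read correctly except with probability $e^{-\Omega(\sqrt n)}$. By a union bound over the decoding times, we may analyze each one as if all markers and earlier subtractions were correct.

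Suppose an output piece is wrong. Let $U$ be its connected component among the wrongly estimated pieces. By hypothesis, $s_T(U)\ge\eta$.

Restrict all vectors to the observed samples covered by $U$. Let $X_U$ and $\bar X_U$ be the sums of the true and the estimated pieces in $U$. No other wrong piece meets these samples, so least-squares optimality implies
$$\|X_U+Z-\bar X_U\|^2\le\|Z\|^2.\tag{6}$$

For a fixed choice of wrong message parts, $\bar X_U$ is an independent copy of $X_U$. Let $\varphi$ and $p$ be the densities of $Z$ and $X_U+Z$. Given $(X_U,Z)$, Markov's inequality bounds the probability of (6) by
$$\frac{\mathbb E\big[\varphi(X_U+Z-\bar X_U)\mid X_U,Z\big]}{\varphi(Z)}=\frac{p(X_U+Z)}{\varphi(Z)}=e^{-\imath},$$
where
$$\imath=\sum_t\left[C(P'k_U(t))+\frac{(X_{U,t}+Z_t)^2}{2(1+P'k_U(t))}-\frac{Z_t^2}2\right].$$
The last two sums are halves of chi-square variables with the same $O(n)$ degrees of freedom. Hence $\imath\ge|U|nR/B+\eta n/2$ except with probability $e^{-\Omega(n)}$.

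There are at most $2^{|U|}e^{|U|nR/B}$ wrong choices, and at most $2^{K_aB}$ sets $U$. A union bound shows that the error probability is $e^{-\Omega(\sqrt n)}$.

Replace each codeword that violates the power constraint by zero, leaving the decoder unchanged. This affects a transmitted codeword with probability $e^{-\Omega(n)}$.

There are only polynomially many delay vectors. So some single codebook makes the sum of their conditional error probabilities vanish. Two labels coincide with probability at most $K_a^2/Q$, and this event includes all message collisions. Letting $Q\to\infty$ sufficiently slowly completes the proof. ∎

## Appendix E: Proof of Lemma 2

**Step 1: Reduction to greedy sequences.** We use Edmonds' theorem [12]. Let $\varrho$ be a nondecreasing submodular function with $\varrho(\emptyset)=0$. Every vertex of
$$\Big\{x\ge0:\sum_{s\in A}x_s\le\varrho(A)\text{ for all }A\Big\}$$
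arises from a sequence $s_1,\dots,s_k$ of distinct elements by setting $x_{s_j}=\varrho(\{s_1,\dots,s_j\})-\varrho(\{s_1,\dots,s_{j-1}\})$, with all other coordinates zero.

The length of a union is such a function. The difference of the two sides in Lemma 2 is concave in $x$, so it suffices to treat vertices.

A vertex is a *greedy sequence* of unit windows. Each window has a *tile*, namely its part not covered by earlier windows, and its weight is the length of its tile. Tiles are intervals. We discard windows with empty tiles.

Let $J$ be the union of the windows. The total weight is $|J|$, and $N>0$ on $J$. Also $N\le2$, because the windows containing a given point have disjoint tiles inside an interval of length 2.

Put $\kappa=\log c(\alpha)$. We will show that
$$\Phi:=\int_J(\kappa+\log N)\,dt\ge0.\tag{7}$$
The lemma then follows from Jensen's inequality, because $y\mapsto\log(1+\sigma e^y)$ is convex and increasing. We prove (7) by induction on the number of windows.

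**Step 2: Reduction to one window with two arms.** Call a window a *bridge* if its tile $(u,v]$ touches neither of its endpoints. Then $(u-1,u]$ and $(v,v+1]$ are earlier windows. No other window starts in $(u-1,v)$: an earlier one would meet the tile, and a later one would have an empty tile.

Let $N_0$ be the contribution of all windows other than the bridge. It is zero on $(u,v]$. It is positive and nonincreasing on $(u-1,u]$, and positive and nondecreasing on $(v,v+1]$.

Slide the start of the bridge to $y\in[v-1,u]$, keeping its weight. With $g(z)=\log(1+(v-u)/z)$,
$$\Phi=\text{const}+\int_y^ug(N_0)\,dt+\int_v^{y+1}g(N_0)\,dt.$$
The derivative $g(N_0(y+1))-g(N_0(y))$ is nonincreasing in $y$. So $\Phi$ is smallest at $y=v-1$ or $y=u$. At either position, the windows split into two shorter greedy sequences with disjoint supports and unchanged tiles. Their starts remain in $[0,\alpha]$, so induction applies.

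Induction also applies if the overlap graph is disconnected. We may therefore assume that it is connected and that there is no bridge.

A window that joins two earlier components must overlap earlier windows on both sides, so it is a bridge. Hence every window after the first extends the covered interval to the left or to the right. After a translation, the first window is $(0,1]$ and $J=(-a,1+b]$, with $a+b\le\alpha$. The right windows are $(e_j-1,e_j]$, with weights $e_j-e_{j-1}\le1$, where
$$1=e_0<e_1<\dots<e_k=1+b.$$
The left windows have the mirrored form.

**Step 3: Both arms short, $a,b\le1$.** For $t\in(0,1]$, put $p=N(t+1)$ and $q=N(t-1)$. Every window contains exactly one of $t-1$, $t$, $t+1$. Hence $N(t)=1+a+b-p-q$.

We have $p\in[b-t,b]$ for $t\le b$, and $p=0$ otherwise. Likewise $q\in[a-1+t,a]$ for $t>1-a$, and $q=0$ otherwise. In particular, $N(t)\ge1\ge p,q$.

Lower $p$ and $q$ to their lower bounds and add the difference to $N(t)$. By concavity, this cannot increase the sum of the logarithms. Thus $\int_J\log N\ge\Gamma(a,b)$, where
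$$\Gamma(a,b)=\int_0^a\log z\,dz+\int_0^b\log z\,dz+\int_0^1\log\big(1+\min\{t,b\}+\min\{1-t,a\}\big)\,dt.$$
With $\mu=\min\{1+a+b,2\}$, this equals
$$\sum_{y\in\{a,b\}}\left[\int_0^y\log z\,dz+\int_{1+y}^\mu\log z\,dz\right]+(3+a+b-2\mu)\log\mu,$$
where the sum has two terms even if $a=b$. For fixed $\mu$, the bracket is convex in $y$. So $\Gamma(a,b)\ge\Gamma(h,h)$ with $h=(a+b)/2$.

If $h\le\frac12$, then $\Gamma(h,h)=\Lambda(h)$, and (7) holds by the definition of $c(\alpha)$.

If $h>\frac12$, then $\alpha>1$ and $\kappa>0.57$. In this range,
$$\frac d{dh}\Gamma(h,h)=2\log\frac{2h}{1+h}\ge2\log\frac23>-2\kappa.$$
So $\kappa(1+2h)+\Gamma(h,h)$ increases from its nonnegative value at $h=\frac12$.

**Step 4: A long arm.** By symmetry, assume $b>1$. Then $\alpha>1$, so it suffices to prove (7) with $\kappa$ replaced by $0.57$. Define
$$r(z)=0.57+\log z+\frac{1-z}2.$$
This function increases on $(0,2]$, and $\int_0^zr=z\,(r(z)-1+z/4)$. Since $r(0.43)>0$, its root $z_0$ is below $0.43$. With $r^-=\max\{-r,0\}$, we get
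$$\int_0^1r=-0.18,\qquad\int_0^1r^-=z_0-\frac{z_0^2}4<0.39.$$
We claim that
$$\int_1^{1+b}r(N)\,dt\ge-0.27.\tag{8}$$

Put $e_{k+1}=e_k+1$ and $w_j=e_j-e_{j-1}$. Let $t\in(1,1+b]$, and choose $j$ with $t+1\in(e_{j-1},e_j]$. All right windows with $t\le e_i\le e_{j-1}$ contain $t$. Hence
$$N(t)\ge e_{j-1}-t,\tag{9}$$
and the right side ranges over $[1-w_j,1)$.

*Case 1: $w_j\le0.57$ for all $j\le k$.* By (9), $r(N)\ge0$ on $(1,e_k-1]$. The last unit interval contributes at least $\int_0^1r=-0.18$. So (8) holds.

*Case 2: $w_j>0.57$ for some $j\le k$.* By (9), the negative part of the integral in (8) is at most
$$\sum_{j=1}^{k+1}G(w_j),\qquad G(w)=\int_{1-w}^1r^-.$$
The function $G$ is convex, vanishes for $w\le0.57$, and satisfies $G(1)<0.39$. So $G(w)\le0.91(w-0.57)$ on $[0.57,1]$.

On a tile of length $w>0.57$ we have $N\ge w$. The tile therefore contributes at least $w\,r(w)$ to the positive part. The function $w\,r(w)$ is convex on $(0,1]$. At $w=0.57$, its value exceeds $0.127$ and its slope exceeds $0.93$. Hence $w\,r(w)-G(w)\ge0.127$ for every such tile.

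There is at least one such tile, and the term $j=k+1$ costs less than $0.39$. The integral is thus at least $0.127-0.39>-0.27$, which proves (8).

Now let $X$ be the contribution of the right windows to $N$ on $(0,1]$. Their total weight is $b$, so
$$\int_0^1X\,dt=\int_1^{1+b}(1-N)\,dt.$$
Since $N\le2$, we have $\log N\ge\log(N-X)+X/2$ on $(0,1]$. Let $\Phi'$ be the value of $\Phi$ after deleting all right windows. Then
$$\Phi\ge\Phi'+\int_1^{1+b}r(N)\,dt\ge\Phi'-0.27.$$

If $a>1$ as well, delete the left windows in the same way. This gives $\Phi\ge0.57-2(0.27)>0$.

If $a\le1$, Step 3 gives $\Phi'\ge\phi(a)$, where
$$\phi(a)=0.57(1+a)+\Gamma(a,0)=0.57(1+a)+a\log a-2a+2\log(1+a).$$
This function is convex, with $\phi(1/3)>0.302$ and $|\phi'(1/3)|<0.029$. Hence $\phi>0.27$ on $[0,1]$, and again $\Phi>0$. ∎

## References

[1] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017, pp. 2523–2527.

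[2] J.-S. Wu, P.-H. Lin, M. A. Mross, and E. A. Jorswieck, "Worst-case per-user error bound for asynchronous unsourced multiple access," in *Proc. IEEE ISIT*, 2024, pp. 3207–3212.

[3] J.-S. Wu, P.-H. Lin, M. A. Mross, and E. A. Jorswieck, "Wrap-decoding in asynchronous unsourced multiple access with and without delay information," arXiv:2501.12294, 2025.

[4] H. Ebrahimzadeh Saffar, M. Badiei Khuzani, and P. Mitran, "Time-asynchronous Gaussian multiple access relay channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, pp. 309–321, 2016.

[5] A. Fengler, A. Lancho, K. Narayanan, and Y. Polyanskiy, "On the advantages of asynchrony in the unsourced MAC," arXiv:2305.06985, 2023.

[6] A. Karami and D. Trukhachev, "An approach to asynchronous unsourced random access," arXiv:2609.00236, 2026.

[7] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE FOCS*, 1995, pp. 374–382.

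[8] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 2796–2815, 1998.

[9] S. Kapoor, S. Sreekumar, and S. R. B. Pillai, "Distributed scheduling in multiple access with bursty arrivals under a maximum delay constraint," arXiv:1602.00883, 2016.

[10] C. Courcoubetis, F. Kelly, and R. Weber, "Measurement-based usage charges in communications networks," *Operations Research*, vol. 48, no. 4, pp. 535–548, 2000.

[11] C. Walsh, "Maximal effective bandwidth of constrained traffic," *Queueing Systems*, vol. 44, pp. 161–182, 2003.

[12] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970, pp. 69–87.
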